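# When to Stop Adding a Stabilizer: Long-Horizon Optimal Strategies for In-Vivo Protein Folding Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How long should a chemical stabilizer be supplied to a cell that keeps generating and degrading its target protein? For their in-vivo folding models, Wang, Peng, Jia and Hong inferred from a steady-state approximation that a worthwhile stabilizer should be added throughout a long horizon $T$. Here we solve the problem exactly to leading order as $T\to\infty$, for every strongly connected first-order folding network and a stabilizer that binds any $m$ of its conformations. As in their models, the stabilizer is not cleared and bound proteins can only dissociate. Above a threshold tolerance, all optimal controls converge, after rescaling time, to a unique Bang-Bang schedule. This schedule always stops a positive fraction of the horizon before its end. For $m=1$ the switching time is $\theta^*T+o(T)$, with $\theta^*<1$ given in closed form, and lifelong addition can be worse than no treatment. Under detailed balance the limiting schedule has at most $m$ switches, and this bound is attained for every odd $m$. Without detailed balance it can have infinitely many.

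## 1. Introduction

The function of a protein depends on which of its conformations is populated. A small molecule that binds a desired conformation enlarges its population, but the molecule has a cost and may be toxic. Optimal control theory has been used to balance such effects for inhibitors of protein aggregation [2,3]. Wang, Peng, Jia and Hong [1] applied it to stabilizers in the two-state and three-state models of folding.

One conclusion of [1] is a contrast between closed and open systems. In vitro, the optimal switching time (OST), at which addition stops, stays bounded as the terminal time $T$ grows. In vivo, replacing the terminal state by a steady state gives $OST=T$ whenever the tolerance of the stabilizer exceeds the effective folding index (EFI). This is interpreted in [1] as lifelong medication.

In this study, we ask what fraction of a long horizon should really be spent on addition in vivo. The steady-state approximation cannot decide this. A dose of order $T$ creates a pool of bound protein that takes a time of order $T$ to fill, so a longer horizon does not bring the system closer to its steady state. We derive the correct limit problem and solve it globally, although its dynamics are nonlinear. We allow arbitrary strongly connected folding networks and off-target binding. The latter can change both the number of switches and the threshold for treatment. To our knowledge, this limit has not been analysed before.

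Several tools are borrowed. Eliminating a fast binding step is familiar from calcium buffering [4] and target-mediated drug disposition [5,6], and we justify it with the free energy of Horn and Jackson [7]. The key step is a change of clock that turns the reduced kinetics into the mean dynamics of a branching Markov chain, much as urn schemes are embedded in branching processes [8]. Linear value functions are known for controlled branching processes and positive systems [9–11]. We treat the time constraint by a multiplier, as in fractional programming [12], and count switches by variation-diminishing theorems [13–15].

## 2. Methods

### 2.1. Kinetic models for open folding networks

Let $\mathrm X_1,\dots,\mathrm X_n$ be the conformations, and let the index $0$ stand for $\emptyset$. The reaction $i\to j$ has rate constant $r_{ij}\ge0$, so $r_{0j}$ describes generation and $r_{j0}$ degradation. Let $R$ be the matrix with these off-diagonal entries and zero row sums. We assume throughout that $R$ is irreducible, that is, the reaction graph on $\{0,\dots,n\}$ is strongly connected.

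The stabilizer binds the conformations in a set $B$ of size $m$, which contains the target $\iota$. Write $x_j=[\mathrm X_j]$, $y_j=[\mathrm X_j\mathrm S]$, $S=[\mathrm S]$ and $x=(1,x_1,\dots,x_n)$. With addition rate $u$, the kinetic equations are

$$
\dot x_j=(xR)_j-f_j\quad(1\le j\le n),\qquad \dot y_j=f_j\quad(j\in B),\qquad \dot S=u-\sum_{j\in B}f_j. \tag{1}
$$

Here $f_j=k_j^+x_jS-k_j^-y_j$ with $k_j^\pm>0$ for $j\in B$, and $f_j=0$ otherwise. The values $x_j(0)\ge0$ are fixed, and $S(0)=y_j(0)=0$. Put $K_j=k_j^+/k_j^-$ and $K_0=1$.

The in-vivo models of [1] are $\emptyset\rightleftharpoons\mathrm U\rightleftharpoons\mathrm F$ with $B=\{\mathrm F\}$, and $\emptyset\rightleftharpoons\mathrm U\rightleftharpoons\mathrm I\rightleftharpoons\mathrm F$ with $B=\{\mathrm I\}$. For these models we keep the names of the rate constants used there.

### 2.2. Steady state and reduced generator

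Let $x^{ss}$ be the positive solution of $x^{ss}R=0$ with $x_0^{ss}=1$. Put $B_0=\{0\}\cup B$, let $N$ be the set of remaining indices, and define

$$
\widetilde R=R_{B_0B_0}-R_{B_0N}R_{NN}^{-1}R_{NB_0},\qquad Q_{ij}=\widetilde R_{ij}/K_i\quad(i,j\in B_0).
$$

The matrix $\widetilde R$ generates the Markov chain $R$ observed only on $B_0$. Hence $Q$ is an irreducible generator, with stationary distribution $\pi_j\propto K_jx_j^{ss}$.

A total dose $D$ has the steady state $x=x^{ss}$, $(S,y)=D\pi$. Each unit of stabilizer then yields $\pi_\iota$ units of target protein. We set $EFI=1/\pi_\iota$, which agrees with [1] for the two models above.

### 2.3. The control problem and its long-horizon limit

Write $w$ for the tolerance $w_{Tol}>0$ and $\bar u$ for the maximal rate $u_{\max}>0$. We maximize the gain

$$
W_T[u]=w\big(x_\iota(T)+y_\iota(T)\big)-\int_0^Tu\,dt
$$

over measurable controls with $0\le u\le\bar u$. This is minus the objective of [1]. Let $V_T$ be the supremum. A family $u_T$ is *asymptotically optimal* if $W_T[u_T]=V_T-o(T)$. This includes every family of exactly optimal controls.

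Let $Y=(S,(y_j)_{j\in B})$, a row vector indexed by $B_0$. We write $|Y|$ for the sum of its entries, and $e_j$ for a unit row or column vector. Appendix A shows that, in the variables $\tau=t/T$ and $Z=Y/T$, the kinetics reduce to

$$
\frac{dZ}{d\tau}=\frac{ZQ}{Z_0}+u\,e_0. \tag{2}
$$

A *trajectory* of length $\ell$ consists of a control $u$ and a continuous function $Z$ on $[0,\ell]$ with the following properties. Both vanish on some interval $[0,\tau_0]$, where $0\le\tau_0\le\ell$. On $(\tau_0,\ell]$, the vector $Z$ is positive and solves (2). The limit problem is

$$
\lambda^*=\sup Z(1)c,\qquad c=we_\iota-\mathbf 1, \tag{3}
$$

where the supremum runs over trajectories of length one.

For a nonzero trajectory define the *age* $a(\tau)=\int_\tau^\ell d\tau'/Z_0(\tau')$. Since $Z_0\le\bar u(\tau-\tau_0)$, the age ranges over $[0,\infty)$. Writing $z(a)=Z(\tau)$ and $U(a)=u(\tau)$, we obtain the linear equation

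$$
z'=-z(Q+UP),\qquad P=\operatorname{diag}(1,0,\dots,0),\qquad \tau(a)-\tau_0=\int_a^\infty z_0. \tag{4}
$$

On this clock, stabilizer molecules move according to the Markov chain $Q$, and each free molecule duplicates at rate $U$.

Let $\zeta$ be the positive left eigenvector of $Q+\bar uP$ with $|\zeta|=1$. Its eigenvalue is $\gamma=\bar u\zeta_0$, and uninterrupted addition gives the trajectory $Z=\bar u\tau\zeta$. Finally, for $\lambda\ge0$ let the column vector $p=p^\lambda$ solve

$$
p'=Qp+(\bar u\,p_0^+-\lambda)e_0,\qquad p(0)=c, \tag{5}
$$

where $p_0^+=\max(p_0,0)$. This initial value problem does not involve the state $z$.

## 3. Results

### 3.1. Optimal strategy over a long horizon

Define the threshold $w_c$ by $1/w_c=\sup Z_\iota(1)/|Z(1)|$, taken over nonzero trajectories. The following theorem is proved in Appendices A and B.

**Theorem 1.** *For every model of Section 2.1, $V_T/T\to\lambda^*$ as $T\to\infty$, and*

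$$
\lambda^*=\min\{\lambda\ge0:\ \bar u\,\zeta p^\lambda(a)\le\lambda\ \text{ for all }a\ge0\}. \tag{6}
$$

*Moreover, $w_c\le EFI$, and $\lambda^*>0$ exactly when $w>w_c$.*

*(i) If $w<w_c$, every asymptotically optimal family has total dose $o(T)$.*

*(ii) If $w>w_c$, problem (3) has a unique optimal control $u^*$, up to null sets. With $p=p^{\lambda^*}$, its age form is*

$$
U(a)=\begin{cases}\bar u,&p_0(a)>0,\\0,&p_0(a)<0.\end{cases} \tag{7}
$$

*Its switches can accumulate only at $\tau=0$, and it vanishes on a final interval $(\theta^*,1]$ with $\theta^*<1$. Every asymptotically optimal family satisfies*

$$
\frac1T\int_0^T|u_T(t)-u^*(t/T)|\,dt\longrightarrow0. \tag{8}
$$

To recover $u^*$ from $U$, take the unique positive solution of (4) with $\int_0^\infty z_0=1$, and put $\tau_0=0$. From now on, $\theta^*$ denotes the time of the last switch of $u^*$.

### 3.2. Number of switches

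The network satisfies *detailed balance* if $x_i^{ss}r_{ij}=x_j^{ss}r_{ji}$ for all distinct $i,j\in\{0,\dots,n\}$. It is *sequential* if it has the form $\emptyset\rightleftharpoons\mathrm X_1\rightleftharpoons\cdots\rightleftharpoons\mathrm X_n$.

**Theorem 2.** *Let $w>w_c$.*

*(i) If the network satisfies detailed balance, or if $m=1$, the number of switches of $u^*$ in $(0,1)$ is odd and at most $m$.*

*(ii) If the network is sequential, $u^*$ has exactly one switch, for every binding set and every target in it.*

*(iii) For every odd $m$, there are a network with detailed balance and parameters for which $u^*$ has exactly $m$ switches.*

The proof is in Appendix C. The bound depends only on the number of binding conformations, however large the folding network is. Under detailed balance, a pause between two courses of addition requires at least three binding conformations and a nonsequential network.

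### 3.3. Exact limit of the optimal switching time

Let $OST(T)$ be any best switching time among the controls that equal $\bar u$ up to some time and vanish afterwards. Consider a selective stabilizer, $m=1$, and put

$$
\beta=Q_{0\iota},\qquad \kappa=K_\iota x_\iota^{ss},\qquad \nu=\frac{\bar u\kappa}{\beta(1+\kappa)^2},\qquad \psi=\frac{w}{EFI}.
$$

Here $\beta$ is the flux of newly generated proteins that reach the target before they are degraded. For the in-vivo models of [1], the values are:

- two-state model: $\beta=k_g^+k_{uf}^+/(k_{uf}^++k_g^-)$ and $\kappa=K_{fs}K_{uf}K_g$;
- three-state model: $\beta=k_g^+k_{ui}^+/(k_{ui}^++k_g^-)$ and $\kappa=K_{is}K_{ui}K_g$.

**Theorem 3.** *Let $m=1$. Then $w_c=EFI=1+1/\kappa$, and $OST(T)=o(T)$ for $\psi\le1$. For $\psi>1$, let $v_0>1$ and $v_1>v_0$ be the unique solutions of*

$$
\nu(v_0-1)(v_0+\kappa)=v_0,\qquad \Big(1-\frac1\psi\Big)v_1-\ln\frac{v_1}{v_0}=v_0+\frac\kappa\psi. \tag{9}
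$$

*Then $u^*=\bar u\,\mathbf 1_{[0,\theta^*]}$ and $\lambda^*=w\beta(1+\kappa)/(v_1+\kappa)$, and*

$$
\lim_{T\to\infty}\frac{OST(T)}{T}=\theta^*=\left[1+\nu\Big(\ln\frac{v_1}{v_0}+\frac\kappa{v_0}-\frac\kappa{v_1}\Big)\right]^{-1}<1. \tag{10}
$$

*The fraction $\theta^*$ increases continuously from $0$ to $1$ as $\psi$ runs over $(1,\infty)$, and*

$$
\theta^*\sim\frac1{\nu\ln\big(1/(\psi-1)\big)}\qquad(\psi\downarrow1). \tag{11}
$$

The proof is in Appendix D. The first equation in (9) is quadratic. The second is solved by the lower branch of the Lambert function:

$$
v_1=-\frac{\psi}{\psi-1}\,\mathrm W_{-1}\Big(-\frac{\psi-1}{\psi}\,v_0\,e^{-v_0-\kappa/\psi}\Big).
$$

Lifelong addition has gain $\bar u[\psi(1-1/v_0)-1]T+o(T)$. For $1<\psi<v_0/(v_0-1)$, it is therefore worse than no treatment by an amount of order $T$.

For example, take the two-state model with all rate constants and $\bar u$ equal to one. Then $EFI=2$ and $v_0=1+\sqrt2$. At $w=3$ the leading-order gains are as follows.

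| Strategy | Period of addition | Gain |
|---|---|---|
| No treatment | none | $0$ |
| Lifelong addition | $[0,T]$ | $-0.121\,T$ |
| Optimal | $[0,\,0.482\,T]$ | $+0.192\,T$ |

### 3.4. Phase diagram analysis

For a selective stabilizer, Theorem 3 confirms the boundary $w=EFI$ found in [1]. However, the normalized OST does not jump there. It rises continuously, with the steep logarithmic onset (11). Off-target binding can move the boundary and produce a true jump (Appendix E).

**Theorem 4.** *In the in-vivo three-state model with target $\mathrm I$, let the stabilizer also bind $\mathrm F$, with equilibrium constant $K_{fs}$. Put $\beta=k_g^+k_{ui}^+/(k_{ui}^++k_g^-)$. For every $\bar u>0$,*

$$
w_c<EFI\quad\Longleftrightarrow\quad K_{fs}\beta>k_{if}^-.
$$

*When these inequalities hold, $\theta^*$ stays bounded away from zero as $w\downarrow w_c$.*

Thus a stabilizer that the steady-state criterion rejects can give a gain proportional to $T$. The horizon ends before the off-target pool has taken up its full share of the dose.

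## 4. Discussion

### 4.1. Range of the steady-state approximation

For $m=1$ and $\psi>1$, the bound fraction of an optimal dose tends to $\pi_\iota(1-1/v_1)$ at the terminal time. It therefore stays below its steady-state value $\pi_\iota$. Equations (9) and (10) do give $\theta^*\to1$ as $\nu\to0$ or $\psi\to\infty$. The rule $OST\approx T$ is thus recovered for slow addition or very high tolerance.

### 4.2. Folding without detailed balance

The hypothesis of Theorem 2(i) cannot be dropped.

**Theorem 5.** *Consider $\emptyset\to\mathrm X_1\to\mathrm X_2\to\mathrm X_3\to\mathrm X_4\to\emptyset$, with generation rate $1024$ and the other four rate constants equal to one. Let all four conformations bind with $K_j=1$, and take $\iota=4$, $\bar u=1023$ and any $w>w_c$. Then $u^*$ has infinitely many switches.*

The proof is in Appendix C.3. By (8) and lower semicontinuity, the total variation of every asymptotically optimal family tends to infinity in this example.

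### 4.3. Scope of the limit

Our results concern the leading order in $T$, and we prove no rate of convergence. The switch counts refer to $u^*$. They do not exclude further switches at finite $T$ that affect a set of times of measure $o(T)$. As in [1], the stabilizer is not cleared, and bound proteins are neither degraded nor converted. Stopping the addition therefore leaves the accumulated stabilizer in the system. A model with clearance would need a separate analysis.

## 5. Conclusion

For the open folding networks considered here, the long-horizon dosing problem reduces to one ordinary differential equation with one scalar parameter. Above the threshold $w_c$, the limiting optimal schedule is unique and Bang-Bang, and it ends strictly before the terminal time. For a selective stabilizer, the fraction of time spent on addition is given by (10). Under detailed balance, the number of binding conformations bounds the number of switches, sharply when that number is odd.

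## Appendix A. Passage to the long-horizon limit

**Lemma 1.** *Let $T\to\infty$ along a sequence, with arbitrary admissible controls $u_T$. Along a subsequence, $u_T(T\,\cdot)$ converges weak-$*$ in $L^\infty(0,1)$ and $Y(T\,\cdot)/T$ converges uniformly. The limits form a trajectory $(u,Z)$, and $W_T[u_T]/T\to Z(1)c$.*

Solutions of (1) are nonnegative and global, since total protein and total stabilizer grow at most linearly. Below, $C$ denotes constants independent of $T\ge1$ and of the control.

**Balance law.** Let $\Gamma$ be the matrix whose rows in $B_0$ form the identity and whose rows in $N$ form $-R_{NN}^{-1}R_{NB_0}$. Put $\xi=(K_jx_j)_{j\in B_0}$, so that $xR\Gamma=\xi Q$. With $\tilde x=(-\sum_{j\ge1}x_j,x_1,\dots,x_n)$, the binding fluxes cancel in

$$
\frac d{dt}(Y+\tilde x\Gamma)=\xi Q+ue_0. \tag{A.1}
$$

**Free-energy estimate.** Let $\Phi(b,b')=b\ln(b/b')-b+b'\ge0$ and $\rho_j=x_j/x_j^{ss}$. Define

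$$
E=\sum_{j=1}^n\Phi(x_j,x_j^{ss})+\sum_{j\in B_0}\Phi(Y_j,T\pi_j).
$$

For positive solutions, the identities $x^{ss}R=0$, $\rho_0=1$ and $\pi_j/\pi_0=K_jx_j^{ss}$ give

$$
\dot E=u\ln\frac S{T\pi_0}-\sum_{i\ne j}x_i^{ss}r_{ij}\Phi(\rho_i,\rho_j)-\sum_{j\in B}k_j^-(\xi_jS-y_j)\ln\frac{\xi_jS}{y_j}.
$$

The first term is at most $C$ because $S\le CT$. Also $E(0)\le CT$, and $(b-b')\ln(b/b')\ge4(\sqrt b-\sqrt{b'})^2$. Hence

$$
\sup_{[0,T]}E+\sum_{r_{ij}>0}\int_0^T\Phi(\rho_i,\rho_j)\,dt+\sum_{j\in B}\int_0^T\big(\sqrt{\xi_jS}-\sqrt{y_j}\big)^2dt\le CT. \tag{A.2}
$$

For our nonnegative initial data, (A.2) follows by approximation with positive data and Fatou's lemma.

**Compactness.** Since $E$ is superlinear in each $x_j$, (A.2) gives $\sup_{[0,T]}x_j=o(T)$. For every $M>1$ we have

$$
b\le\frac{\Phi(b,b')+Mb'}{\ln M}.
$$

Consequently, if $r_{ij}>0$ and the family $\rho_j(T\,\cdot)$ is uniformly integrable on $[0,1]$, then so is $\rho_i(T\,\cdot)$. Every state has a path to $0$, and $\rho_0=1$. Thus $\xi^T=\xi(T\,\cdot)$ is uniformly integrable.

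Pass to a subsequence along which $\xi^T\to\xi$ weakly in $L^1$ and $u_T(T\,\cdot)\to u$ weak-$*$. By (A.1), $Z^T=Y(T\,\cdot)/T$ converges uniformly to

$$
Z(\tau)=\int_0^\tau(\xi Q+ue_0).
$$

By (A.2), $\int_0^1\big[(\xi_j^TZ_0^T)^{1/2}-(Z_j^T)^{1/2}\big]^2d\tau\le C/T$. The Cauchy–Schwarz inequality gives $Z_0^T\xi^T-Z^T\to0$ in $L^1$, so $Z=Z_0\xi$ almost everywhere.

Now $|Z(\tau)|=\int_0^\tau u$. On the interval $(\tau_0,1]$ where this is positive, $1/Z_0=|\xi|/|Z|$ is locally integrable and (2) holds. For $\tau_0<\tau'<\tau$, variation of constants gives

$$
Z(\tau)\ge Z(\tau')\exp\Big(Q\int_{\tau'}^\tau \frac1{Z_0}\Big)>0,
$$

because $Q$ is irreducible. Hence $(u,Z)$ is a trajectory. Finally, $W_T[u_T]/T=Z^T(1)c+o(1)$. ∎

## Appendix B. Solution of the limit problem

### B.1. Properties of trajectories

Equation (2) is invariant under time shifts and under $Z\mapsto Z(\ell\,\cdot)/\ell$. Thus every trajectory satisfies

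$$
Z(\ell)c\le\lambda^*(\ell-\tau_0). \tag{B.1}
$$

Variation of constants and the identity $\zeta(\gamma-Q)=\gamma e_0$ give

$$
Z(\ell)=\int_{\tau_0}^\ell u(\tau)\,e_0e^{a(\tau)Q}\,d\tau,\qquad \zeta=\gamma\int_0^\infty e^{-\gamma a}e_0e^{aQ}\,da. \tag{B.2}
$$

The next lemma is a form of the classical weak ergodicity of positive linear systems.

**Lemma 2.** *There is $\eta>0$, depending only on $Q$ and $\bar u$, such that every nonnegative solution of $z'=-z(Q+UP)$ on a half-line $[a_1,\infty)$ satisfies $z_j\ge\eta|z|$ for all $j$. Two nonzero such solutions with the same $U$ are proportional.*

*Proof.* We have $z(a)\ge z(a+1)e^Q$ and $|z(a)|\le e^{\bar u}|z(a+1)|$. So we may take $\eta=e^{-\bar u}\min_{i,j}(e^Q)_{ij}$.

For positive solutions $z$ and $\tilde z$, let $\mu(a)$ and $M(a)$ be the least and greatest of the ratios $z_j/\tilde z_j$. The flow toward smaller ages preserves order. Hence $\mu$ is nonincreasing and $M$ is nondecreasing. Put $\mu_\infty=\lim_{a\to\infty}\mu(a)$. Applying the first assertion to $z-\mu_\infty\tilde z$ and to $\tilde z$ gives

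$$
M(a)-\mu_\infty\le\eta^{-2}\big(\mu(a)-\mu_\infty\big)\longrightarrow0.
$$

Therefore $M\le\mu_\infty\le\mu$ everywhere. ∎

Call a trajectory *regular* if $u=\bar u$ on an initial interval. By Lemma 2, $Z=\bar u\tau\zeta$ on that interval. Equation (2) is locally Lipschitz for positive $Z$, so a regular trajectory is determined by its control.

**Lemma 3.** *If $\lambda^*>0$, then $\lambda^*$ is the supremum of $Z(\ell)c/\ell$ over regular trajectories.*

*Proof.* Take a trajectory with positive gain and delete its idle initial interval. Let $(U,z)$ be its age form. Put $U^k=U$ on $[0,k]$ and $U^k=\bar u$ beyond $k$. Let $z^k$ be the corresponding solution with $z^k(k)\propto\zeta$ and $|z^k(0)|=|z(0)|$. It defines a regular trajectory.

Any limit point of $z^k(0)$ generates a nonnegative solution for $U$ on $[0,\infty)$. Lemma 2 thus gives $z^k\to z$ pointwise.

The least ratio $z_j^k/z_j$ is at most one at age $0$, hence also at age $k$. The greatest ratio is then at most $\eta^{-2}$ at age $k$, hence on all of $[0,k]$. By dominated convergence, the lengths $\int_0^kz_0^k+|z^k(k)|/\bar u$ converge to $\int_0^\infty z_0$. The gains $z^k(0)c$ converge to $z(0)c$. ∎

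### B.2. Convergence of the optimal gain

Lemma 1 gives $\limsup V_T/T\le\lambda^*$. Conversely, let $(u,Z)$ be a regular trajectory of length one, and use the control $u(t/T)$ in (1). Lemma 1 and uniqueness give $W_T/T\to Z(1)c$. Lemma 3, together with $V_T\ge0$, now yields $V_T/T\to\lambda^*$.

It follows that every limit point of an asymptotically optimal family is an optimal trajectory. In particular, optimal trajectories exist.

By the definition of $w_c$, we have $\lambda^*>0$ exactly when $w>w_c$. If $w<w_c$, every nonzero trajectory has negative gain, which proves Theorem 1(i). A trajectory with one switch, at age $a$, ends in the direction $\zeta e^{aQ}$. This tends to $\pi$ as $a\to\infty$, so $w_c\le EFI$.

### B.3. Form and uniqueness of the optimal control

**A verification identity.** For $p=p^\lambda$, differentiating $zp$ by (4) and (5) gives

$$
z(0)c-\lambda\int_0^az_0=z(a)p(a)-\int_0^az_0\,\big(\bar up_0^+-Up_0\big). \tag{B.3}
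$$

The last integrand is nonnegative, and it vanishes under the rule (7).

Let $\lambda\ge\lambda^*$, and let $Z$ be a nonzero trajectory on $[0,\tau_1]$. Continue it by setting $z(a)=Z(\tau_1)$ and following (7), with $p=p^\lambda$, from age $a$ down to age $0$. The new trajectory has length $\tau_1+\int_0^az_0$. Hence (B.1) and (B.3) give

$$
Z(\tau_1)p^\lambda(a)\le\lambda\tau_1\qquad\text{for all }a\ge0. \tag{B.4}
$$

**The value.** Taking $Z=\bar u\tau\zeta$ in (B.4) shows that every $\lambda\ge\lambda^*$ belongs to the set in (6). If $0\le\lambda<\lambda^*$, choose a regular trajectory with $Z(\ell)c>\lambda\ell$, and an age $a$ in its initial interval. Then (B.3) gives $\bar u\tau(a)\zeta p^\lambda(a)>\lambda\tau(a)$. This proves (6).

**The control.** Let $\lambda^*>0$ and $p=p^{\lambda^*}$, and take any optimal trajectory. By (B.1), $\tau_0=0$, so the left side of (B.3) equals $\lambda^*\tau(a)$. Comparison with (B.4) forces the last integral in (B.3) to vanish. Thus (7) holds almost everywhere on $\{p_0\ne0\}$, and

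$$
z(a)p(a)=\lambda^*\tau(a). \tag{B.5}
$$

**Absence of singular arcs.** Suppose $p_0(a_1)=0$. Let $\tilde p$ solve $\tilde p'=Q\tilde p-\lambda^*e_0$ with $\tilde p(a_1)=p(a_1)$. If $\tilde p_0\equiv0$, then $\tilde p$ also solves the differential equation in (5). This gives $p=\tilde p$, contradicting $p_0(0)=-1$. So the analytic function $\tilde p_0$ has a zero of some finite order $k$ at $a_1$. Moreover,

$$
p_0(a)-\tilde p_0(a)=\bar u\int_{a_1}^a\big(e^{(a-b)Q}\big)_{00}\,p_0^+(b)\,db.
$$

Gronwall's inequality gives $p_0=O(|a-a_1|^k)$, and then $p_0-\tilde p_0=O(|a-a_1|^{k+1})$. Every zero of $p_0$ is therefore isolated.

Hence (7) determines $U$ almost everywhere. Lemma 2 and the condition $\int_0^\infty z_0=1$ then determine $z$, so the optimal trajectory is unique. Since $p_0(0)=-1$, the control vanishes at small ages, that is, on a final interval of time.

Finally, the rescaled controls of an asymptotically optimal family converge weak-$*$ to $u^*$. They lie in $[0,\bar u]$, while $u^*$ takes only the values $0$ and $\bar u$. Testing against the indicators of its two level sets gives (8). This completes the proof of Theorem 1. ∎

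## Appendix C. Counting the switches

Throughout this appendix, $p=p^{\lambda^*}$ and $q=p'$. By (5) and (7),

$$
q'=(Q+UP)q,\qquad q(0)=wQe_\iota-\lambda^*e_0. \tag{C.1}
$$

If $U$ has finitely many switches, it eventually equals $\bar u$, because $|z|'=-Uz_0$ and $|z|\to0$. The number of switches is then odd. In this case $z=\bar u\tau\zeta$ at large ages, and (B.5) gives

$$
\zeta p=\lambda^*/\bar u,\qquad\zeta q=0\qquad\text{for all large }a. \tag{C.2}
$$

### C.1. Upper bounds

For a vector $b$, let $s^-(b)$ count its sign changes after zeros are deleted. Let $s^+(b)$ be the largest count obtainable by assigning signs to its zeros. We use the following result [13; 14, Theorems 3 and 6]: if $A$ is tridiagonal with positive sub- and superdiagonal entries, then $s^+(e^{aA}b)\le s^-(b)$ for all $a>0$ and $b\ne0$.

**Detailed balance.** Schur complements preserve symmetry, so detailed balance implies $\pi_iQ_{ij}=\pi_jQ_{ji}$. This identity is automatic when $m=1$. Thus $Q$ is self-adjoint in $\ell^2(\pi)$, and $P$ is the orthogonal projection onto $e_0$.

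Orthonormalize $e_0,Qe_0,Q^2e_0,\dots$. Their span $\mathcal K$ has dimension at most $m+1$. In this basis, $Q$ acts on $\mathcal K$ by a tridiagonal matrix $A$ with positive sub- and superdiagonal entries. The coordinates $\hat q$ of the projection of $q$ onto $\mathcal K$ satisfy

$$
\hat q'=(A+UP)\hat q,\qquad\hat q_0=\sqrt{\pi_0}\,q_0.
$$

The function $p_0$ takes both signs, so $\hat q$ is a nonzero solution.

Since $U$ is piecewise constant on bounded intervals, the cited result gives $s^+(\hat q(a'))\le s^-(\hat q(a))$ for $a<a'$. At a zero of $q_0$ we have $s^-(\hat q)\le s^+(\hat q)-1$. Each positive zero of $q_0$ therefore lowers $s^-(\hat q)$ by at least one. So $q_0$ and $p_0$ have finitely many zeros, and (C.2) applies.

The vector $(\zeta_j/\pi_j)$ spans the top eigenspace of the self-adjoint matrix $Q+\bar uP$. It is not orthogonal to $e_0$, so it lies in the invariant space $\mathcal K$. Its coordinates form the top eigenvector of $A+\bar uP$, and hence are positive. By (C.2), $\hat q$ is orthogonal to this vector at large ages, so $s^-(\hat q)\ge1$ there.

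The number $k$ of zeros of $q_0$ in $(0,\infty)$ thus satisfies

$$
k\le s^-(\hat q(0))-1\le m-1. \tag{C.3}
$$

By Rolle's theorem, $p_0$ has at most $m$ zeros. This proves Theorem 2(i).

**Sequential networks.** These satisfy detailed balance, and $Q$ is already tridiagonal, so $\hat q$ and $q$ have the same signs. By (C.1), $q(0)$ is supported on $0$, $\iota$ and the neighbours of $\iota$ in $B_0$. Hence $s^-(q(0))\le3$, with equality only if $q_0(0)=-\lambda^*$.

If $s^-(q(0))\le2$, then (C.3) shows that $p_0$ has at most two zeros. Otherwise $k\le2$, and $p_0$ decreases from $-1$ up to the first zero of $q_0$. Again it has at most two zeros. The number of switches is odd, so it equals one. This proves Theorem 2(ii).

### C.2. Sharpness

The case $m=1$ follows from part (i). Let $m=n=2k-1$ with $k\ge2$, and take all $K_j=1$, so that $Q=R$. The conformations are $\iota$ and pairs $A_i,A_i'$ for $2\le i\le k$. For small $\varepsilon>0$, put $\ell_i=\varepsilon^{k-i}$ for $1\le i\le k$, and $a_i=\ell_i/\sqrt\varepsilon$ for $i<k$.

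**Forward reactions.** The state $\iota$ is left at rate $1/\ell_1$. It jumps to $0$ with probability $10\ell_1$, to $A_i$ with probability $10\ell_i$ for $2\le i<k$, and otherwise to $A_k$. Both steps of $A_i\to A_i'\to0$ have rate $1/\ell_i$.

Let $H(a)$ be the probability of reaching $0$ from $\iota$ by time $a$. As $\varepsilon\to0$, we have $\int_0^\infty e^{-a}H\,da\to1/4$. For $i<k$, we also have

$$
\liminf\frac{H(\ell_i)}{\ell_i}\ge10\Big(1-\frac2e\Big)>2,\qquad H(a_i)\le\sum_{j\le i}10\ell_j+\sum_{j>i}\frac{5a_i^2}{\ell_j}=O(\sqrt\varepsilon\,a_i).
$$

**Reverse reactions.** Give the states $0,A_i',A_i,\iota$ the weights $1,\delta,\delta^2,\delta^3$. Add the reverse reactions required by detailed balance for these weights. Their rates are $O(\delta)$, so $h(a)=(e^{aQ})_{\iota0}$ tends to $H(a)$ locally uniformly as $\delta\to0$. Fix first $\varepsilon$ and then $\delta$ so small that, for all $i<k$,

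$$
\pi_0>\frac12,\qquad h(\ell_i)>2\ell_i,\qquad\sup_{[0,a_i]}h<\frac{a_i}{200},\qquad\int_0^\infty e^{-a}h\,da>\frac15.
$$

**Signs of $p_0$.** Take $\bar u=1$ and $w=M\pi_0/\pi_\iota$, with $M>\max(110,1/\ell_1)$. Reversibility gives $w(e^{aQ})_{0\iota}=Mh(a)$ and $g(a):=(e^{aQ})_{00}\in[\pi_0,1]$. From (B.2) we obtain $\gamma=\zeta_0\in[1/2,1]$ and

$$
M\ge\lambda^*\ge w\zeta_\iota-1\ge M/10-1\ge M/11.
$$

In particular, $w>w_c$. Variation of constants in (5) gives

$$
p_0(a)=-1+Mh(a)+\int_0^ag(a-b)\big(p_0^+(b)-\lambda^*\big)\,db.
$$

Thus $p_0(\ell_i)\ge-1+M\ell_i>0$ for $i<k$. Since $a_i\le1$, Gronwall's inequality gives

$$
\frac{Ma_i}{200}+\int_0^{a_i}p_0^+\le\frac{eMa_i}{200},\qquad\text{so}\qquad p_0(a_i)\le\frac{eMa_i}{200}-\frac{Ma_i}{22}<0.
$$

The sign of $p_0$ therefore alternates along $0<\ell_1<a_1<\dots<\ell_{k-1}<a_{k-1}$. There are at least $2k-2$ switches. By part (i) there are exactly $2k-1$, which proves Theorem 2(iii). ∎

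### C.3. A driven network

We use the following result [15, Theorem 5]. Let $A$ be irreducible, with nonnegative off-diagonal entries, and tridiagonal apart from its two corner entries. Then $e^{aA}$, for $a>0$, does not increase the number of cyclic sign changes of a vector, counted after deleting zeros.

In Theorem 5 this applies to both $Q$ and $G=Q+\bar uP$. The vector $q(0)=(-\lambda^*,0,0,w,-w)^{\mathsf T}$ has two cyclic sign changes. By (C.1), $q(a)$ is nonzero and has at most two for every $a$.

The matrix $G$ is $-I$ plus a cyclic shift with weights $1024,1,1,1,1$. Its eigenvalues are $-1+4e^{2\pi ik/5}$ for $k=0,\pm1,\pm2$. Its eigenvectors are $(d_je^{2\pi ijk/5})_{j=0}^4$, where $d=(256,1,4,16,64)$.

Suppose that there are finitely many switches. At large ages, $p_0\ge0$ and $\tilde p=p-(\lambda^*/\bar u)\mathbf 1$ solves $\tilde p'=G\tilde p$. The mode $k=0$ is absent by (C.2). The modes $k=\pm1$ oscillate and grow, since $4\cos(2\pi/5)>1$. They are absent as well, because they would make $p_0$ negative at arbitrarily large ages.

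Hence $q_j(a)$ is a nonzero multiple of $d_j\cos(4\pi j/5+\varphi(a))$, where the multiple does not depend on $j$ and $\varphi$ is affine and nonconstant. At an age where no entry vanishes, this vector has four cyclic sign changes. This contradiction proves Theorem 5. ∎

## Appendix D. The optimal switching time for a selective stabilizer

Here $Q_{0\iota}=\beta$ and $Q_{\iota0}=\beta/\kappa$. With $\omega=\beta(1+\kappa)/\kappa$, we have $(e^{aQ})_{0\iota}=\pi_\iota(1-e^{-\omega a})$. By (B.2), every nonzero trajectory satisfies $Z_\iota(1)<\pi_\iota|Z(1)|$. Hence $w_c=EFI$, and for $\psi\le1$ only the zero trajectory is optimal.

For $\psi>1$, Theorem 2 shows that the optimal trajectory is regular and has one switch. In both cases the best single-switch controls are asymptotically optimal, by Appendix B.2. Thus $OST(T)/T$ tends to $0$ for $\psi\le1$ and to $\theta^*$ for $\psi>1$.

**Reduction to one variable.** Let $\psi>1$, and define $v_0>1$ by $\zeta_\iota=\pi_\iota(1-1/v_0)$. The eigenvector equation reads $\beta/v_0=\bar u\zeta_0\zeta_\iota$, which is the first equation in (9). Its other root is negative.

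Normalize the dose to one, so that addition lasts for the time $1/\bar u$. If the switch occurs at age $a$, the terminal state is

$$
\zeta e^{aQ}=\frac{(1+\kappa/v,\ \kappa-\kappa/v)}{1+\kappa},\qquad v=v_0e^{\omega a}.
$$

Integrating the first entry over the age shows that the total length is $L(v)/\bar u$, where

$$
L(v)=1+\nu\Big(\ln\frac v{v_0}+\frac\kappa{v_0}-\frac\kappa v\Big).
$$

Addition occupies the fraction $1/L(v)$ of this length. The gain per unit time is $\bar u(\psi-1-\psi/v)/L(v)$.

**Optimization.** The first equation in (9) gives $1/\nu=v_0+\kappa-1-\kappa/v_0$. With this identity, the derivative of the gain per unit time has the sign of

$$
F(v)=v_0+\ln\frac v{v_0}-v+\frac{v+\kappa}\psi.
$$

The function $F$ is strictly concave, positive at $v_0$, and tends to $-\infty$. Its unique zero $v_1>v_0$ is therefore the maximizer, which proves (9) and (10). At $v_1$ the gain per unit time equals the quotient of the derivatives of its numerator and denominator:

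$$
\lambda^*=\frac{\bar u\psi}{\nu(v_1+\kappa)}=\frac{w\beta(1+\kappa)}{v_1+\kappa}.
$$

The inequality $F'(v_1)<0$ means $(1-1/\psi)v_1>1$, which selects the branch $\mathrm W_{-1}$.

Since $F$ decreases with $\psi$, the root $v_1$ decreases continuously with $\psi$. It tends to $v_0$ as $\psi\to\infty$, because $v-\ln v$ increases for $v>1$. As $\psi\downarrow1$, we have $v_1\to\infty$ and $(1-1/\psi)v_1=\ln v_1+O(1)$. Hence $\ln v_1\sim\ln(1/(\psi-1))$, which gives (11). ∎

## Appendix E. The threshold under off-target binding

Here $Q$ is tridiagonal on $\{0,\mathrm I,\mathrm F\}$, with $Q_{0\mathrm I}=\beta$. Put

$$
\alpha=Q_{\mathrm{FI}}=k_{if}^-/K_{fs},\qquad \sigma_0=Q_{\mathrm I0},\qquad \sigma_1=Q_{\mathrm{IF}},\qquad \sigma=\sigma_0+\sigma_1.
$$

The nonzero eigenvalues $\omega_1<\omega_2$ of $-Q$ are the roots of

$$
\chi(\omega)=\omega^2-(\alpha+\beta+\sigma)\omega+\alpha\beta+\alpha\sigma_0+\beta\sigma_1.
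$$

For a probability vector $\mu$, the deviation $d(a)=\mu e^{aQ}-\pi$ satisfies

$$
d_{\mathrm I}'=(\beta-\alpha)d_0-(\alpha+\sigma)d_{\mathrm I}. \tag{E.1}
$$

For $\mu=e_0$, the spectral theorem gives $d_0=C_1e^{-\omega_1a}+C_2e^{-\omega_2a}$. Both coefficients are positive, because no eigenvector of $Q$ vanishes at $0$. By (B.2), the same form with positive coefficients holds for $\mu=\zeta$.

**The case $\beta\le\alpha$.** Take $\mu=e_0$. Since $d_{\mathrm I}(0)<0$, equation (E.1) gives $d_{\mathrm I}<0$ at all ages. By (B.2), $w_c=EFI$.

**The case $\beta>\alpha$.** Now $\chi(\alpha+\sigma)=(\alpha-\beta)\sigma_0<0$, so $\omega_1<\alpha+\sigma$. Take $\mu=\zeta$. Then (E.1) gives

$$
d_{\mathrm I}(a)\sim\frac{(\beta-\alpha)C_1}{\alpha+\sigma-\omega_1}\,e^{-\omega_1a}>0\qquad(a\to\infty).
$$

A trajectory with one switch at a large age therefore has $Z_{\mathrm I}(1)/|Z(1)|>\pi_{\mathrm I}$. Hence $w_c<EFI$.

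For $w>w_c$, Theorem 2(ii) shows that the optimal trajectory has one switch, at some age $a_w$. Its gain is positive, so $(\zeta e^{a_wQ})_{\mathrm I}>1/w$. Since $\zeta e^{aQ}\to\pi$ and $1/w_c>\pi_{\mathrm I}$, the ages $a_w$ stay bounded as $w\downarrow w_c$. Therefore

$$
\theta^*=\Big[1+\bar u\int_0^{a_w}(\zeta e^{aQ})_0\,da\Big]^{-1}\ge\frac1{1+\bar ua_w}
$$

stays bounded away from zero. This proves Theorem 4. ∎
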